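# Optimality of the Ensemble Quantum Fisher Information Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient descent on quantum data calls for the Bures metric, which is too costly to estimate. Sohail, Heidari and Pradhan replace it by an upper bound, the ensemble quantum Fisher information metric (E-QFIM). We ask whether the same samples could certify a tighter upper bound. For a circuit with $c$ parameters, we prove that no measurement on $n$ samples improves on the E-QFIM by a given factor, in any direction, once the min-entropy of the data exceeds $\log(n+c)$ by a large enough constant. We also characterize the E-QFIM as the smallest metric that dominates the Bures metric, ignores idle qubits, and can be estimated from subexponentially many single-shot measurements. For an arbitrary data state we identify the best certifiable bound: cut the spectrum at a height $s$ of order $1/n$, and use the Bures metric above the cut and the E-QFIM below it. Without a prior guess of the state, height $s$ can be reached with order $s^{-2}$ samples, and this exponent is optimal.

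## I. Introduction

Quantum natural gradient descent measures a parameter update by its effect on the quantum state [2]. When a parameterized quantum circuit (PQC) acts on quantum data, that state is mixed and unknown. The standard measure is then the Bures metric, which depends on the spectral decomposition of the data.

Sohail, Heidari and Pradhan [1] avoid this dependence by bounding the Uhlmann fidelity from below by an *ensemble fidelity*. The resulting metric, the E-QFIM, is the covariance matrix of the circuit's generators. Its entries can be estimated at a cost independent of the number of qubits. It also dominates the Bures metric, so a step that is short in the E-QFIM is certain to change the state little.

The bound can be very loose. On maximally mixed data the Bures metric is zero, while every diagonal entry of the E-QFIM takes its largest possible value. This suggests that a better measurement might certify longer steps. We therefore ask: *what is the smallest upper bound on the Bures metric that $n$ samples can certify, and when is it the E-QFIM?*

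In this work, we answer the question for every data state. The main observation is that $n$ samples cannot distinguish any state from a certain random state of rank $O(n)$. When the data have high entropy, the Bures metric of this random state approximates the E-QFIM of the data. Earlier work gives particular bounds on the Bures metric, and worst-case lower bounds for related estimation tasks. To our knowledge, it does not identify an optimal bound at a given state. Supplementary Note 1 gives the comparison.

We first summarize the results, then state them formally. Proofs are in the supplementary notes. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. For $v\in\mathbb R^c$, $\|v\|_1$ is the $\ell_1$ norm and $G[v]:=v^{\mathsf T}Gv$. The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences.

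## II. Results

**Overview of the results.** Call an estimator *safe* if, on every state, it is unlikely to underestimate the Bures metric.

- **High-entropy data.** If the largest eigenvalue of the data state is much smaller than $1/(n+c)$, every safe estimator returns at least $1-o(1)$ times the E-QFIM. The ensemble fidelity is optimal in the same sense (Theorem 1).
- **Single-shot measurements.** Among metrics that can be estimated efficiently one sample at a time, the E-QFIM is optimal at every entropy (Theorem 2).
- **Arbitrary data.** An explicit family $F^{(s)}$ joins the Bures metric ($s=0$) to the E-QFIM ($s=1$). The best bound certifiable with $n$ samples is $F^{(s)}$ with $s=\Theta(1/n)$ (Theorem 3).
- **No prior guess.** A single estimator attains $F^{(s)}$ on all states with $O(s^{-2})$ samples, and the exponent cannot be lowered (Theorem 4).

**Circuit and metrics.** Let $U(\theta)$, $\theta\in[0,2\pi)^c$, consist of $c$ Pauli rotations and arbitrary fixed gates on $d$ qubits. This includes the layered PQC of [1]. The generators $\Upsilon_k=iU^\dagger\partial_kU$ are Hermitian and satisfy $\Upsilon_k^2=I/4$. Put $\Upsilon_v=\sum_kv_k\Upsilon_k$, so that $\|\Upsilon_v\|\le\|v\|_1/2$. As in [1], the metric is estimated from unlabelled samples, each of which is a copy of the density matrix $\rho$ of the ensemble.

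For a positive operator $\alpha=\sum_jp_j|j\rangle\langle j|$, not necessarily normalized, define

$$
F^{B}(\alpha)[v]=\frac12\sum_{p_j+p_k>0}\frac{(p_j-p_k)^2}{p_j+p_k}\,|\langle j|\Upsilon_v|k\rangle|^2,
\qquad
F^{\mathcal E}(\alpha)[v]=\min_{a\in\mathbb R}\operatorname{Tr}\alpha(\Upsilon_v-a)^2 .
$$

For a state, these are the Bures metric and the E-QFIM at $\theta$. With $Y=U(\theta)^\dagger U(\theta')$, the Uhlmann and ensemble fidelities are

$$
f_\rho(\theta,\theta')=\|\sqrt\rho\,Y\sqrt\rho\|_1^2\ \ge\ |\operatorname{Tr}\rho Y|^2=f_{\mathcal E}(\theta,\theta').
$$

**Definition 1 (Safe estimator).** Fix the circuit and $\theta$. An *$n$-sample estimator* is a measurement on $n$ copies of a state, with finitely many outcomes, whose outcome specifies a function $\hat g:\mathbb R^c\to\mathbb R$. It is *safe* if, on every state $\sigma$,

$$
\Pr\big\{\hat g(v)\ge F^B(\sigma)[v]\text{ for all }v\big\}\ge0.95 .
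$$

It is *single-shot* if it measures the copies one at a time, possibly adaptively, and keeps only classical information between them.

For example, suppose $\hat F$ estimates all entries of the E-QFIM within $\eta$ with probability $0.95$. Then $\hat g(v)=\hat F[v]+\eta\|v\|_1^2$ is safe. The sequential measurements of [1] produce such an $\hat F$ from $O(\eta^{-2}c^2\log 2c)$ single-shot samples.

**Optimality on high-entropy data.** Work in an eigenbasis of $\rho$, and let $\omega_1,\dots,\omega_K$ be independent vectors of uniform random signs. The vectors $\phi_k=\sqrt\rho\,\omega_k$ have unit length. We call

$$
\tilde\rho=\frac1K\sum_{k=1}^K|\phi_k\rangle\langle\phi_k|
$$

the *$K$-sketch* of $\rho$. It is a random state of rank at most $K$.

**Lemma 1 (Indistinguishability of the sketch).** *For every state $\rho$ and all $n,K\ge1$,*

$$
\big\|\mathbb E\,\tilde\rho^{\otimes n}-\rho^{\otimes n}\big\|_1\le Cn/K .
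$$

A safe estimator run on $\rho$ must therefore allow for the Bures metric of $\tilde\rho$. This gives our first theorem.

**Theorem 1 (Optimality of the E-QFIM and the ensemble fidelity).** *Let $\eta\in(0,1)$.*

*(a) Suppose $\|\rho\|\le\eta^3/(C(n+c))$. On $\rho$, every safe $n$-sample estimator satisfies, with probability at least $0.9$,*

$$
\hat g(v)\ge(1-\eta)\,F^{\mathcal E}(\rho)[v]\qquad\text{for all }v\in\mathbb R^c. \tag{1}
$$

*(b) Suppose $\|\rho\|\le\eta^2/\big(C(n+c\log(2c/\eta))\big)$. Let a measurement on $n$ copies return a function $\hat f(\theta,\theta')$. Assume that on every state $\sigma$, with probability at least $0.95$, $\hat f\le f_\sigma$ everywhere. Then on $\rho$, with probability at least $0.9$, $\hat f\le f_{\mathcal E}+\eta$ everywhere.*

The estimator may measure all samples jointly, and it may be designed for the particular state $\rho$. The error in (1) is multiplicative, so the bound remains sharp in nearly degenerate directions of the metric.

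**Optimality for single-shot measurements.** The estimator of [1] is single-shot and uses no prior knowledge of the data. In that setting the entropy assumption can be removed. Call a qubit *idle* if the circuit does not act on it.

**Theorem 2 (Characterization of the E-QFIM).**

*(a) Let $\rho$ be any state and $\eta\in(0,1)$. Append $m$ idle qubits in a Haar-random pure state $\psi$, where $2^m\ge C\big(n^2+(n+c)/\eta^3\big)$. On $\rho\otimes\psi$, every safe single-shot $n$-sample estimator satisfies (1) with probability at least $0.9$ over $\psi$ and the outcomes.*

*(b) Let $G$ assign a real symmetric $c\times c$ matrix to each state of the circuit's register extended by any number $m$ of idle qubits. Assume that:*

1. *$G(\sigma)\succeq F^B(\sigma)$ for all $\sigma$;*
2. *$G(\rho\otimes\psi)=G(\rho)$ whenever $\psi$ is a pure state of idle qubits;*
3. *for every $\delta>0$, some single-shot procedure using $2^{o(m)}$ samples estimates all entries of $G$ within $\delta$, with probability at least $0.95$, on every state.*

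*Then $G(\rho)\succeq F^{\mathcal E}(\rho)$ for every $\rho$. The E-QFIM has all three properties, so it is the smallest such $G$.*

**The best bound for arbitrary data.** For $s\ge0$, split each eigenvalue of $\rho$ at height $s$:

$$
\rho^{+}=(\rho-sI)_+,\qquad \rho^{-}=\rho-\rho^+=\min(\rho,sI).
$$

**Definition 2 (Level-$s$ metric).**

$$
F^{(s)}(\rho):=F^B(\rho^{+})+F^{\mathcal E}(\rho^{-}).
$$

**Lemma 2.** *The matrix $F^{(s)}(\rho)$ is nondecreasing in $s$. It equals $F^B(\rho)$ at $s=0$ and $F^{\mathcal E}(\rho)$ for $s\ge\|\rho\|$. Moreover,*

$$
F^{\mathcal E}(\rho)[v]-\operatorname{Tr}(\rho^+)\|v\|_1^2\ \le\ F^{(s)}(\rho)[v]\ \le\ F^B(\rho)[v]+\operatorname{Tr}(\rho^-)\|v\|_1^2 . \tag{2}
$$

**Theorem 3 (Best certifiable bound).** *Let $\rho$ be any state and $\eta\in(0,1)$.*

*(a) Let $s=\eta^7/(C(n+c))$. On $\rho$, every safe $n$-sample estimator satisfies, with probability at least $0.9$,*

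$$
\hat g(v)\ge F^{(s)}(\rho)[v]-\eta\|v\|_1^2\qquad\text{for all }v .
$$

*(b) Let $n\ge C\eta^{-2}c^2\log 2c$ and $s=C/(\eta^4n)$. There is a safe $n$-sample estimator, depending on $\rho$, that on $\rho$ satisfies, with probability at least $0.95$,*

$$
\hat g(v)\le F^{(s)}(\rho)[v]+\eta\|v\|_1^2\qquad\text{for all }v . \tag{3}
$$

The condition on $n$ in (b) is the budget used above for the E-QFIM itself. Under it, and for fixed $\eta$, the two levels differ by a constant factor that is independent of the state, the circuit and the dimension. The estimator in (b) treats $\rho$ as a guess, and it remains safe when the guess is wrong.

**Example.** Let $c=1$ and $\rho=P/r$, where $P$ is a rank-$r$ projector that commutes with $\Upsilon_1$ and has $\operatorname{Tr}P\Upsilon_1=0$. Then $F^B=0$, $F^{\mathcal E}=1/4$ and $F^{(s)}=\min(1,rs)/4$. Hence $O(r)$ samples suffice to beat the E-QFIM, and the dependence on $n$ in Theorem 1(a) is tight.

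For product data, the transition occurs at the von Neumann entropy.

**Corollary 1.** *Let $\rho=\rho_0^{\otimes d}$, where the qubit state $\rho_0$ has entropy $S$ bits. Let $c=2^{o(d)}$ and $n=\lceil2^{Rd}\rceil$ with $R>0$. Fix $\eta\in(0,1)$ and take $d$ large. If $R<S$, every safe estimator returns at least $F^{\mathcal E}(\rho)[v]-\eta\|v\|_1^2$ for all $v$. If $R>S$, some safe estimator returns at most $F^B(\rho)[v]+\eta\|v\|_1^2$ for all $v$. Both statements hold on $\rho$ with probability at least $0.9$.*

**Estimation without a prior guess.**

**Theorem 4 (Sample complexity of the level-$s$ metric).**

*(a) For $s,\eta\in(0,1)$, there is a safe estimator that uses $O(s^{-2}\eta^{-7}c^2\log 2c)$ samples and satisfies (3) with probability at least $0.95$ on every state.*

*(b) For every $\gamma>0$ there is an $\eta>0$ for which this task requires $\Omega(s^{-2+\gamma})$ samples as $s\to0$, even for circuits with one parameter.*

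## III. Discussion

The E-QFIM was obtained in [1] from a convenient inequality. Theorems 1 and 2 show that the loss in that inequality is unavoidable for high-entropy data and for general-purpose single-shot estimators. In these settings, a trust region that is certified to lie inside a Bures ellipsoid must also lie, up to a factor $1+o(1)$, inside the corresponding E-QFIM ellipsoid. Joint measurements improve on the E-QFIM only through the eigenvalues that are at least of order $1/n$.

These statements concern certification from unlabelled samples. They do not say which metric minimizes a given loss fastest. We have not optimized the powers of $\eta$, and the error in Theorem 3 is additive. We also leave open the analogue of Theorem 3 for single-shot estimators that are given a correct guess of the state.

## IV. Methods

Both algorithms begin by estimating the *moments* $\operatorname{Tr}(\sigma\Upsilon_k)$ and $\frac12\operatorname{Tr}(\sigma\{\Upsilon_k,\Upsilon_l\})$ of the input state $\sigma$. By Lemma 2 of [1], measuring $\Upsilon_k$ and then $\Upsilon_l$ and multiplying the outcomes gives an unbiased estimate of the second quantity. By Hoeffding's inequality, $O(\delta^{-2}c^2\log 2c)$ samples give all moments within $\delta$ with probability at least $0.98$.

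**Estimation with a guess.** We use the test of Bădescu, O'Donnell and Wright [3, Theorem 1.4]. In any dimension, it distinguishes $\sigma=\rho$ from $\|\sigma-\rho\|_2>\epsilon$ with probability at least $0.98$, using $O(\epsilon^{-2})$ copies.

> **Algorithm 1.** Input: a guess $\rho$, a level $s$, an accuracy $\eta$, and copies of $\sigma$. Set $\delta=\eta/12$.
> 1. Estimate the moments of $\sigma$ within $\delta$. Let $\hat F$ be the resulting estimate of the E-QFIM.
> 2. Run the test of [3] against $\rho$ with $\epsilon=\delta^2\sqrt s$.
> 3. If the test accepts and every estimated moment is within $\delta$ of that of $\rho$, return $F^{(s)}(\rho)[v]+\eta\|v\|_1^2$. Otherwise return $\hat F[v]+\eta\|v\|_1^2$.

**Estimation without a guess.** Let $H(x,y)=2xy/(x+y)$ be the harmonic mean, with $H(0,0)=0$, and put

$$
w(x,y)=\frac{H\big((x-s)_+,(y-s)_+\big)}{\max(x,s)} .
$$

An *eigenvalue measurement* is phase estimation for $e^{-i\sigma}$, with accuracy $\delta s$ and failure probability $\delta$. It is implemented from further copies of $\sigma$ by density-matrix exponentiation [4, 5].

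> **Algorithm 2.** Input: a level $s$, an accuracy $\eta$, and copies of $\sigma$. Set $\delta=\eta/C$.
> 1. Estimate the moments of $\sigma$ within $\delta$.
> 2. For each pair $S,T\in\{\pm I,\pm2\Upsilon_1,\dots,\pm2\Upsilon_c\}$, average $O(\delta^{-2}\log 2c)$ trials. In a trial, make an eigenvalue measurement on a fresh copy, with outcome $x$. Apply the instrument with Kraus operators $(S\pm T)/2$. Make a second eigenvalue measurement, with outcome $y$. Record $w(x,y)$ if the instrument gave $+$, and $0$ otherwise.
> 3. Evaluate (A.2) below from these averages, and add $\eta\|v\|_1^2/2$.

## References

1. M. A. Sohail, M. Heidari, S. S. Pradhan, *Quantum natural stochastic pairwise coordinate descent*, arXiv:2407.13858.
2. J. Stokes, J. Izaac, N. Killoran, G. Carleo, *Quantum natural gradient*, Quantum 4, 269 (2020).
3. C. Bădescu, R. O'Donnell, J. Wright, *Quantum state certification*, STOC 2019; arXiv:1708.06002.
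4. S. Lloyd, M. Mohseni, P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. 10, 631 (2014).
5. S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, T. J. Yoder, *Hamiltonian simulation with optimal sample complexity*, npj Quantum Inf. 3, 13 (2017).
6. G. Tóth, D. Petz, *Extremal properties of the variance and the quantum Fisher information*, Phys. Rev. A 87, 032324 (2013).
7. S. Yu, *Quantum Fisher information as the convex roof of variance*, arXiv:1302.5311.
8. G. Tóth, *Lower bounds on the quantum Fisher information based on the variance and various types of entropies*, arXiv:1701.07461.
9. A. Rath, C. Branciard, A. Minguzzi, B. Vermersch, *Quantum Fisher information from randomized measurements*, arXiv:2105.13164.
10. I. Apellaniz, M. Kleinmann, O. Gühne, G. Tóth, *Optimal witnessing of the quantum Fisher information with few measurements*, arXiv:1511.05203.
11. J. L. Beckey, M. Cerezo, A. Sone, P. J. Coles, *Variational quantum algorithm for estimating the quantum Fisher information*, arXiv:2010.10488.
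12. A. M. Childs, A. W. Harrow, P. Wocjan, *Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem*, STACS 2007.
13. R. O'Donnell, C. Wadhwa, *Instance-optimal quantum state certification with entangled measurements*, arXiv:2507.06010.
14. M. Fanizza, R. O'Donnell, C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.
15. G. J. Lee, S. Jo, *Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank*, arXiv:2608.01770.
16. Q. Wang, *A unified complexity framework for quantum property testing*, arXiv:2608.02600.
17. D. L. Donoho, *One-sided inference about functionals of a density*, Ann. Statist. 16, 1390 (1988).
18. R. F. Barber, *Is distribution-free inference possible for binary regression?*, Electron. J. Stat. 14, 3487 (2020).
19. K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, F. Verstraete, *The χ²-divergence and mixing times of quantum Markov processes*, J. Math. Phys. 51, 122201 (2010).
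20. P. Hayden, P. W. Shor, A. Winter, *Random quantum codes from Gaussian ensembles and an uncertainty relation*, Open Syst. Inf. Dyn. 15, 71 (2008).
21. S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
22. R. Augusiak, J. Kołodyński, A. Streltsov, M. N. Bera, A. Acín, M. Lewenstein, *Asymptotic role of entanglement in quantum metrology*, Phys. Rev. A 94, 012339 (2016).
23. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
24. M. Marcus, *The permanent analogue of the Hadamard determinant theorem*, Bull. Amer. Math. Soc. 69, 494 (1963).

# Supplementary Material

## 1. Background and Related Work

The gap between the variance and the quantum Fisher information has been studied for known states. For one observable, the variance is its own concave roof, and the Bures metric is the convex roof of the variance [6, 7]. Tóth [8] bounds their difference by entropies. These results involve no sampling, and the concave-roof identity does not extend to covariance matrices. For the three Pauli observables, the total variance is $3$ on $I/2$ and $2$ on every pure state.

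Most measurable bounds on the Bures metric are lower bounds, motivated by metrology [9, 10]. Beckey et al. [11] give both upper and lower bounds, some based on spectral truncation, which are tight at high purity. None of these works compares an upper bound with all bounds obtainable from $n$ copies.

Childs, Harrow and Wocjan [12] showed that distinguishing the maximally mixed state from a random flat state of half the rank takes linearly many copies. O'Donnell and Wadhwa [13] determined, up to logarithms, the cost of certifying any given state in trace distance. Recent work gives nearly quadratic worst-case lower bounds for rank testing and for spectrum and fidelity estimation [14–16]. These results do not say how large the Bures metric of an undetectable alternative to a given state can be. Theorems 1 and 3 determine this, with the sharp leading constant and in all directions at once.

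Several of our ideas are borrowed. One-sided inference about a functional goes back to Donoho [17], and Barber [18] proves classical impossibility results by resampling. Lemma 1 uses the second-moment method of [13], with a different $\chi^2$-divergence from the family in [19]. Vectors of the form $\sqrt\rho\,\omega$ appear in random quantum codes [20], and Lemma A.2(b) is an approximate error-detection condition for such a code. The permanent argument in Note 6 is from [21]. Continuity bounds similar to Lemma A.1(c) appear in [22]. Theorem 4(b) is a reduction from [14].

## 2. Properties of the Level-$s$ Metric

For $\alpha=\sum_jp_j|j\rangle\langle j|\succeq0$ and Hermitian $A$, define

$$
h_\alpha(A)=\sum_{j,k}H(p_j,p_k)\,|A_{jk}|^2 .
$$

Then $\sqrt{h_\alpha}$ is a seminorm, and $h_\alpha(A)\le\operatorname{Tr}\alpha A^2$. The identity $(x-y)^2=(x+y)^2-4xy$ gives, for every real $a$,

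$$
F^B(\alpha)[v]=\operatorname{Tr}\alpha(\Upsilon_v-a)^2-h_\alpha(\Upsilon_v-a). \tag{A.1}
$$

Applying this to $\rho^+$ and adding $F^{\mathcal E}(\rho^-)$ yields

$$
F^{(s)}(\rho)[v]=\min_{a}\Big\{\operatorname{Tr}\rho(\Upsilon_v-a)^2-h_{\rho^+}(\Upsilon_v-a)\Big\}. \tag{A.2}
$$

The minimum is attained at the mean of $\Upsilon_v$ under $\rho^-$, or at $a=0$ if $\rho^-=0$. So we may restrict it to $|a|\le\|v\|_1/2$.

**Lemma A.1.**

*(a) $0\le h_\rho(A)-h_{\rho^+}(A)\le4\operatorname{Tr}\rho^-A^2\le4s\|A\|_2^2$.*

*(b) $h_\alpha(A)=\min\{4\operatorname{Tr}\alpha Y^\dagger Y: Y+Y^\dagger=A\}$, and a minimizer can be chosen linear in $A$.*

*(c) If $\alpha,\beta\succeq0$ have trace at most $1$ and $\|A\|\le1$, then $|h_\alpha(A)-h_\beta(A)|\le6\|\alpha-\beta\|_1^{1/2}$.*

*Proof.* (a) The function $H$ is nondecreasing and $2$-Lipschitz in each argument. Passing from $\rho$ to $\rho^+$ therefore lowers $H(p_j,p_k)$ by at most $2\min(p_j,s)+2\min(p_k,s)$. Now sum against $|A_{jk}|^2$.

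(b) We minimize $p_k|Y_{jk}|^2+p_j|Y_{kj}|^2$ subject to $Y_{jk}+\overline{Y_{kj}}=A_{jk}$. A solution is $Y_{jk}=p_jA_{jk}/(p_j+p_k)$, with $Y_{jk}=A_{jk}/2$ when $p_j=p_k=0$. Substitution gives the value $h_\alpha(A)$.

(c) Completing the square entry by entry gives

$$
h_\alpha(A)=\max_{X=X^\dagger}\big\{2\operatorname{Tr}(\sqrt\alpha A\sqrt\alpha X)-\operatorname{Tr}(\sqrt\alpha X^2\sqrt\alpha)\big\}.
$$

A maximizer is $X_{jk}=L_{jk}A_{jk}$, where

$$
L_{jk}=2\int_0^\infty\sqrt{p_j}\,e^{-tp_j}\sqrt{p_k}\,e^{-tp_k}\,dt .
$$

The matrix $L$ is positive semidefinite with diagonal at most $1$. Entrywise multiplication by it is thus a contraction, and $\|X\|\le1$. For this $X$, replacing $\alpha$ by $\beta$ changes the expression in braces by at most $6\|\sqrt\alpha-\sqrt\beta\|_2$. The claim follows by symmetry and the Powers–Størmer inequality $\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1$. ∎

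*Proof of Lemma 2.* The endpoint values follow from the definition. Monotonicity follows from (A.2), because $h_{\rho^+}$ is nonincreasing in $s$.

At the minimizer in (A.2), $\|\Upsilon_v-a\|\le\|v\|_1$. Hence $h_{\rho^+}(\Upsilon_v-a)\le\operatorname{Tr}(\rho^+)\|v\|_1^2$, which gives the first inequality in (2). For the second, take $a=0$ in (A.1) and (A.2) and apply Lemma A.1(a). ∎

## 3. Proof of Lemma 1

We use three standard facts [23, Chapters 2, 4 and 6]. Here $\|\cdot\|_{\psi_1}$ is the subexponential norm.

- **Hanson–Wright.** For a uniform sign vector $\omega$ and a complex matrix $M$, $\|\omega^{\mathsf T}M\omega-\operatorname{Tr}M\|_{\psi_1}\le C\|M\|_2$. In particular, $\|\omega^{\mathsf T}M\omega\|_{\psi_1}\le C\operatorname{Tr}M$ if $M\succeq0$.
- **Bernstein.** Let $Z_k$ be independent, real and centered, with $\|Z_k\|_{\psi_1}\le1$. Then $\mathbb Ee^{tZ_k}\le e^{Ct^2}$ for $|t|\le1/C$, and
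$$
\Pr\Big\{\Big|\sum_ka_kZ_k\Big|>u\Big\}\le2\exp\Big(-\frac1C\min\Big\{\frac{u^2}{\sum_k a_k^2},\frac{u}{\max_k|a_k|}\Big\}\Big).
$$
- **Nets.** The unit sphere of $\mathbb R^q$ has a $1/4$-net of at most $9^q$ points. The norm of a linear map or a quadratic form is at most twice its maximum modulus on this net.

We may assume $n/K\le1/C$, since otherwise the lemma is trivial. Restrict to the support of $\rho$, and put $\Sigma=\rho^{\otimes n}$ and $T=\mathbb E\tilde\rho^{\otimes n}$. Hölder's inequality with exponents $4,2,4$ gives

$$
\|T-\Sigma\|_1^2\le\|\Sigma^{-1/4}(T-\Sigma)\Sigma^{-1/4}\|_2^2=\mathbb E\big(\operatorname{Tr}\rho^{-1/2}\tilde\rho\,\rho^{-1/2}\tilde\rho'\big)^n-1,
$$

where $\tilde\rho'$ is an independent sketch.

Let $M=\tilde\rho'-\rho$, which is traceless. Since $\rho^{-1/2}\tilde\rho\,\rho^{-1/2}=\frac1K\sum_k\omega_k\omega_k^{\mathsf T}$ and $\omega_k^{\mathsf T}\rho\,\omega_k=1$, the trace above equals

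$$
1+\frac1K\sum_k\omega_k^{\mathsf T}M\omega_k .
$$

This quantity is nonnegative, and $\|M\|_2\le2$. Use $1+x\le e^x$ and take the expectation over the $\omega_k$ with $M$ fixed. The first two facts give

$$
\|T-\Sigma\|_1^2\le\mathbb E\exp\Big(\frac{Cn^2}{K^2}\cdot K\|M\|_2^2\Big)-1 .
$$

The matrix $M$ is an average of $K$ independent centered matrices. Each has squared Hilbert–Schmidt norm $1-\operatorname{Tr}\rho^2\le1$. Hence $\mathbb E\sqrt K\|M\|_2\le1$, and changing one summand changes $\sqrt K\|M\|_2$ by at most $2/\sqrt K$. McDiarmid's inequality gives

$$
\Pr\{\sqrt K\|M\|_2>1+u\}\le e^{-u^2/2}.
$$

Consequently $\mathbb E\exp(tK\|M\|_2^2)\le1+Ct$ for $0\le t\le1/8$. This proves $\|T-\Sigma\|_1^2\le Cn^2/K^2$. ∎

We apply the lemma in the following form.

**Transfer principle.** *Let $K\ge Cn$ and let $b$ be a fixed function on $\mathbb R^c$. Suppose that, with probability at least $0.99$, $F^B(\tilde\rho)[v]\ge b(v)$ for all $v$. Then on $\rho$, every safe $n$-sample estimator has $\hat g\ge b$ with probability at least $0.93$.*

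Indeed, the event $\hat g\ge b$ has probability at least $0.99\cdot0.95$ on $\mathbb E\tilde\rho^{\otimes n}$. By Lemma 1, its probability on $\rho^{\otimes n}$ differs by at most $0.01$.

## 4. Concentration of the Sketch

Let $\Omega$ be the matrix with columns $\omega_1,\dots,\omega_K$. Put $\Phi=\sqrt\rho\,\Omega$, so that $\tilde\rho=\Phi\Phi^\dagger/K$.

**Lemma A.2.** *Let $\mathcal S$ be a real vector space of complex matrices, of dimension at most $q$, where $q\ge1$. Let $\delta\in(0,1)$ and $K\ge Cq/\delta^2$. Each of the following holds with probability at least $1-Ce^{-\delta^2K/C}$.*

*(a) $|\operatorname{Tr}\tilde\rho Y^\dagger Y-\operatorname{Tr}\rho Y^\dagger Y|\le\delta\operatorname{Tr}\rho Y^\dagger Y$ for all $Y\in\mathcal S$.*

*(b) $\|\Phi^\dagger Y\Phi-\operatorname{Tr}(\rho Y)I_K\|_2\le CK\|\sqrt\rho\,Y\sqrt\rho\|_2$ for all $Y\in\mathcal S$.*

*(c) $\Phi^\dagger\Phi\succeq I_K/2$, provided $K\|\rho\|\le1/C$.*

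*Proof.* (a) Both traces are quadratic forms in $Y\sqrt\rho$. Fix $Y$ with $\|Y\sqrt\rho\|_2=1$. Then $\operatorname{Tr}\tilde\rho Y^\dagger Y$ is the average of the variables $\omega_k^{\mathsf T}M\omega_k$, where $M=\sqrt\rho\,Y^\dagger Y\sqrt\rho\succeq0$ has trace $1$. This average is within $\delta/2$ of $1$, except with probability $2e^{-\delta^2K/C}$. Take a union bound over a net of the unit sphere of $\mathcal S\sqrt\rho$.

(b) Put $M=\sqrt\rho\,Y\sqrt\rho$. The matrix to be bounded is $R=\Omega^{\mathsf T}M\Omega-\operatorname{Tr}(M)I_K$, which is linear in $M$. Fix $M$ with $\|M\|_2=1$.

By Bernstein's inequality, a sum of at most $K$ independent nonnegative variables of $\psi_1$-norm at most $b$ exceeds $CKb$ with probability at most $2e^{-K}$. This gives the three bounds

$$
\sum_k|R_{kk}|\le CK,\qquad\sum_l\|M\omega_l\|^2\le CK,\qquad\sum_{k\ne l}|\omega_k^{\mathsf T}M\omega_l|^2\le CK\|M\omega_l\|^2 .
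$$

The third is applied separately for each $l$, conditionally on $\omega_l$. Together they give $\|R\|_2\le CK$, except with probability $2(K+2)e^{-K}$. Take a union bound over a net of the unit sphere of $\sqrt\rho\,\mathcal S\sqrt\rho$.

(c) The matrix $\Phi^\dagger\Phi=\Omega^{\mathsf T}\rho\,\Omega$ is real symmetric. For a unit vector $x\in\mathbb R^K$, its quadratic form is $\sum_jp_j(\Omega x)_j^2$. The variables $(\Omega x)_j^2$ are independent, with mean $1$ and bounded $\psi_1$-norm. Since $\sum_jp_j^2\le\|\rho\|$, the sum is within $1/4$ of $1$, except with probability $2e^{-1/(C\|\rho\|)}$. A union bound over $9^K$ net points gives $\|\Phi^\dagger\Phi-I_K\|\le1/2$, except with probability $2e^{-K}$. ∎

## 5. Proof of Theorem 1

(a) Take $K=\lceil C_1(n+c)/\eta^2\rceil$, where $C_1$ is a large constant. Apply Lemma A.2 with $\delta=\eta/2$ to the space of centered generators

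$$
A=\Upsilon_v-\operatorname{Tr}(\rho\Upsilon_v)I .
$$

By hypothesis, $K\|\rho\|$ is at most a small constant multiple of $\eta$. So all three conclusions of the lemma hold with probability at least $0.99$.

By conclusion (c), the nonzero eigenvalues of $\tilde\rho$ are at least $1/(2K)$. For two such numbers, $H(x,y)\le2Kxy$. Using conclusion (b) and $\operatorname{Tr}\rho A=0$, we obtain

$$
h_{\tilde\rho}(A)\le2K\operatorname{Tr}(\tilde\rho A\tilde\rho A)=\frac2K\|\Phi^\dagger A\Phi\|_2^2\le CK\operatorname{Tr}(\rho A\rho A)\le CK\|\rho\|\operatorname{Tr}\rho A^2\le\frac\eta2\operatorname{Tr}\rho A^2 .
$$

Since $\operatorname{Tr}\rho A^2=F^{\mathcal E}(\rho)[v]$, conclusion (a) and (A.1) give

$$
(1-\eta)F^{\mathcal E}(\rho)\preceq F^B(\tilde\rho)\preceq(1+\eta)F^{\mathcal E}(\rho).
$$

The transfer principle now proves (1), with probability at least $0.93$.

(b) Take $K=\lceil C_1(n+c\log(2c/\eta))\rceil$ and $Y=U(\theta)^\dagger U(\theta')$. The polar decomposition of $\Phi$ gives $\sqrt{f_{\tilde\rho}}=\|\Phi^\dagger Y\Phi\|_1/K$. A $K\times K$ matrix $R$ satisfies $\|R\|_1\le\sqrt K\|R\|_2$, and $\|\sqrt\rho\,Y\sqrt\rho\|_2\le\sqrt{\|\rho\|}$. For a fixed pair $(\theta,\theta')$, Lemma A.2(b) with $q=1$ and $\delta=1/2$ therefore gives

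$$
\big|\sqrt{f_{\tilde\rho}}-\sqrt{f_{\mathcal E}}\big|\le C\sqrt{K\|\rho\|}\le\eta/4,
$$

except with probability $Ce^{-K/C}$.

With probability at least $0.99$, this holds at all $(Cc/\eta)^{2c}$ points of a grid of mesh $\eta/(8c)$ in $(\theta,\theta')$. Moving to the nearest grid point changes $Y$ by at most $\eta/8$ in operator norm. It therefore changes each square root by at most $\eta/8$. Both square roots are at most $1$, so $|f_{\tilde\rho}-f_{\mathcal E}|\le\eta$ everywhere.

Thus the event that $\hat f\le f_{\mathcal E}+\eta$ everywhere has probability at least $0.99\cdot0.95$ on $\mathbb E\tilde\rho^{\otimes n}$. By Lemma 1, it has probability at least $0.93$ on $\rho^{\otimes n}$. ∎

## 6. Proof of Theorem 2

(a) Let $D=2^m$. The state $\rho\otimes I/D$ has operator norm at most $1/D$ and the same E-QFIM as $\rho$. By Note 5, (1) holds on this state with probability at least $0.93$.

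Each complete record of a single-shot estimator corresponds to a positive product operator $E_1\otimes\cdots\otimes E_n$. Let $M_t\succeq0$ be the partial trace of $E_t(\rho\otimes I)$ over the circuit's register. The record has probability $\prod_t\langle\psi|M_t|\psi\rangle$ on $\rho\otimes\psi$, and $\prod_t(\operatorname{Tr}M_t/D)$ on $\rho\otimes I/D$.

Suppose first that $M_t=|u_t\rangle\langle u_t|$ for all $t$. The formula for Haar moments gives

$$
\mathbb E_\psi\prod_t\langle\psi|M_t|\psi\rangle=\frac{\operatorname{per}\big(\langle u_t|u_{t'}\rangle\big)_{t,t'}}{D(D+1)\cdots(D+n-1)}\ge e^{-n^2/(2D)}\prod_t\frac{\operatorname{Tr}M_t}{D}.
$$

The inequality uses Marcus's theorem [24]: the permanent of a positive semidefinite matrix is at least the product of its diagonal entries. By multilinearity, the resulting bound holds for all $M_t\succeq0$. Summing over the records that satisfy (1) gives probability at least $0.99\cdot0.93>0.9$.

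(b) Fix $\rho$ and $\eta,\delta\in(0,1)$. Let $\hat G$ be the estimate from property 3, and put $\hat g(v)=\hat G[v]+\delta\|v\|_1^2$. By property 1 this estimator is safe. It uses $2^{o(m)}$ samples, so part (a) applies once $m$ is large. By property 2, with probability at least $0.85$ on $\rho\otimes\psi$,

$$
(1-\eta)F^{\mathcal E}(\rho)[v]\le\hat g(v)\le G(\rho)[v]+2\delta\|v\|_1^2\qquad\text{for all }v .
$$

The outer expressions are deterministic. Letting $\eta,\delta\to0$ gives $G(\rho)\succeq F^{\mathcal E}(\rho)$.

The E-QFIM has property 1 by (A.1), property 2 by definition, and property 3 by the moment estimates in Methods. ∎

## 7. Proof of Theorem 3 and Corollary 1

*Part (a).* For large constants $C_1$ and $C_2$, set

$$
\delta=\eta/C_1,\qquad K=\lceil C_2(n+c)/\delta^2\rceil,\qquad\tau=\delta^4/K,\qquad s=\delta\tau .
$$

This $s$ is of order $\eta^7/(n+c)$. By monotonicity in $s$, it suffices to prove the claim at this level.

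Let $Q$ project onto the eigenvectors of $\rho$ with eigenvalue at most $\tau$. Then $P=I-Q$ has rank at most $1/\tau$. Put $a(v)=\operatorname{Tr}(\rho Q\Upsilon_v)/\operatorname{Tr}(\rho Q)$, or $a(v)=0$ if the denominator vanishes. Define

$$
A=\Upsilon_v-a(v)I,\qquad A''=QAQ,\qquad A'=A-A''=PA+QAP .
$$

Let $Y$ be the minimizer for $h_\rho(A')$ from Lemma A.1(b). All these matrices are linear in $v$. With probability at least $0.99$, Lemma A.2(a) holds for the spaces $\{A\}$ and $\{Y\}$, and Lemma A.2(b) holds for $\{A''\}$. We work on this event and, by homogeneity, take $\|v\|_1=1$. Then

$$
\|A\|\le1,\qquad\operatorname{Tr}\rho A''=0,\qquad\|A'\|_2^2\le2/\tau,\qquad\|\sqrt\rho A''\sqrt\rho\|_2\le\sqrt\tau .
$$

We first bound the contribution of $A'$. In an eigenbasis of $\rho$, it is obtained from $A$ by setting some entries to zero. Hence $h_\rho(A')\le1$ and $h_{\rho^+}(A')\le h_{\rho^+}(A)$. Lemma A.1(b) and then Lemma A.1(a) give

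$$
h_{\tilde\rho}(A')\le4\operatorname{Tr}\tilde\rho Y^\dagger Y\le(1+\delta)h_\rho(A')\le h_{\rho^+}(A)+\frac{8s}{\tau}+\delta=h_{\rho^+}(A)+9\delta .
$$

Next we bound the contribution of $A''$. The projector $\Pi$ onto the support of $\tilde\rho$ has rank at most $K$. Using $H(x,y)\le\sqrt{xy}$ and the Cauchy–Schwarz inequality,

$$
h_{\tilde\rho}(A'')\le\|\Pi A''\Pi\|_2\,\big(\operatorname{Tr}\tilde\rho A''\tilde\rho A''\big)^{1/2}\le\sqrt K\,\frac{\|\Phi^\dagger A''\Phi\|_2}{K}\le C\sqrt{K\tau}=C\delta^2 .
$$

Since $\sqrt{h_{\tilde\rho}}$ is a seminorm and $h_{\tilde\rho}(A')\le2$, the two bounds give $h_{\tilde\rho}(A)\le h_{\rho^+}(A)+C\delta$. Also $\operatorname{Tr}\tilde\rho A^2\ge\operatorname{Tr}\rho A^2-\delta$. By (A.1) and (A.2),

$$
F^B(\tilde\rho)[v]\ge\operatorname{Tr}\rho A^2-h_{\rho^+}(A)-C\delta\ge F^{(s)}(\rho)[v]-\eta .
$$

The transfer principle completes the proof of (a).

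*Part (b).* Algorithm 1 uses $O(\eta^{-2}c^2\log 2c+\eta^{-4}s^{-1})$ samples, which is at most $n$. Both of its subroutines are correct with probability at least $0.96$, and we assume that they are. If $\sigma=\rho$, the algorithm takes its first branch, and (3) holds.

It remains to prove safety for an arbitrary $\sigma$. In the second branch, $\hat F$ is entrywise within $2\delta$ of $F^{\mathcal E}(\sigma)\succeq F^B(\sigma)$. The output is therefore an upper bound.

In the first branch, $\|\sigma-\rho\|_2\le\delta^2\sqrt s$, and the moments of $\sigma$ and $\rho$ differ by at most $2\delta$. The map $X\mapsto X_+$ is the Hilbert–Schmidt projection onto the positive cone, so it is $1$-Lipschitz. Both $\sigma^+$ and $\rho^+$ have rank at most $1/s$. Hence

$$
\|\sigma^+-\rho^+\|_1\le\sqrt{2/s}\,\|\sigma-\rho\|_2\le\sqrt2\,\delta^2 .
$$

Take $\|v\|_1=1$ and $A=\Upsilon_v-a$, where $|a|\le1/2$ minimizes (A.2) for $\rho$. Then $|\operatorname{Tr}(\sigma-\rho)A^2|\le4\delta$. By Lemma A.1(a) and (c),

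$$
F^B(\sigma)[v]\le\operatorname{Tr}\sigma A^2-h_{\sigma^+}(A)\le\operatorname{Tr}\rho A^2-h_{\rho^+}(A)+4\delta+8\delta=F^{(s)}(\rho)[v]+\eta .
$$

So the output is an upper bound in this branch too. ∎

*Proof of Corollary 1.* Apply Theorem 3 with accuracy $\eta/2$. Both levels are $s=2^{-Rd+o(d)}$. By the law of large numbers, eigenvalues of size $2^{-Sd+o(d)}$ carry all but $o(1)$ of the mass of $\rho$. Thus $\operatorname{Tr}\rho^+\to0$ if $R<S$, and $\operatorname{Tr}\rho^-\to0$ if $R>S$. The claims follow from (2). ∎

## 8. Proof of Theorem 4

*Part (a).* Standard phase estimation with accuracy $\delta s$ and failure probability $\delta$ makes $J=O(\delta^{-2}s^{-1})$ calls to controlled $e^{-i\sigma}$. By [4, 5], applied to $|1\rangle\langle1|\otimes\sigma$, each call can be implemented within diamond distance $\delta/J$ from $O(J/\delta)$ copies. A trial of Algorithm 2 thus costs $O(\delta^{-5}s^{-2})$ copies, and its outcome distribution is within $O(\delta)$ of the ideal one.

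In the ideal trial, the Kraus operators of an eigenvalue measurement are functions of $\sigma=\sum_jp_j|j\rangle\langle j|$. With $W=(S+T)/2$, the expected record is

$$
\sum_{j,k}p_j|W_{kj}|^2\,\mathbb E\,w(x_j,y_k),
$$

where $x_j$ and $y_k$ are the outcomes on the eigenvectors $|j\rangle$ and $|k\rangle$. The weights $p_j|W_{kj}|^2$ sum to at most $1$. The function $w$ takes values in $[0,2]$ and is $(4/s)$-Lipschitz in each argument. Moreover,

$$
p_j\,w(p_j,p_k)=H\big((p_j-s)_+,(p_k-s)_+\big).
$$

The expected record is therefore $h_{\sigma^+}(W)+O(\delta)$.

By Hoeffding's inequality, all $O(c^2)$ averages and all moments are accurate to $O(\delta)$ with probability at least $0.95$. The bilinear form of $h_{\sigma^+}$ at $(S,T)$ equals $h_{\sigma^+}(\frac{S+T}2)-h_{\sigma^+}(\frac{S-T}2)$. Hence we know, within $O(\delta)$, every coefficient of the quadratic form in $(v,a)$ that appears in (A.2). Minimizing over $|a|\le\|v\|_1/2$ gives $F^{(s)}(\sigma)[v]$ within $\eta\|v\|_1^2/2$.

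The output thus lies between $F^{(s)}(\sigma)[v]$ and $F^{(s)}(\sigma)[v]+\eta\|v\|_1^2$. It is safe by Lemma 2, and the total cost is $O(s^{-2}\eta^{-7}c^2\log 2c)$.

*Part (b).* We use [14, Theorem 1.4]. For every $\gamma>0$ there is an $\epsilon\in(0,1)$ such that $\Omega(D^{2-\gamma})$ copies are needed to decide whether a $D$-dimensional state has rank at most $D/2$ or is $\epsilon$-far in trace distance from all such states.

Put $t=\epsilon^2/16$ and $\eta=\epsilon^3/1024$. Let $D$ be the largest even integer not exceeding $\eta/(3s)$, and let $r=D/2$. From one copy of a $D$-dimensional state $\alpha$, embedded in a register of qubits, we can prepare

$$
\rho=\frac12\,\alpha\otimes|00\rangle\langle00|+\frac t2\,\frac{I_D}{D}\otimes|01\rangle\langle01|+\frac{1-t}2\,\frac{I_D}{D}\otimes|10\rangle\langle10| .
$$

Let the circuit be an $X$ rotation of the last qubit. If $\alpha$ has eigenvalues $a_j$, then (A.1) gives

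$$
F^B(\rho)=\frac14-\frac t{2D}R(\alpha),\qquad R(\alpha)=\sum_j\frac{a_j}{a_j+t/D}.
$$

If $\alpha$ has rank at most $r$, then $R(\alpha)\le r$.

If $\alpha$ is $\epsilon$-far from all such states, the eigenvalues after the largest $r$ have total mass at least $\epsilon$. Each of them is at most $1/r$, and those below $\epsilon/(2D)$ contribute at most $\epsilon/2$. So at least $(1+\epsilon/2)r$ eigenvalues of $\alpha$ are at least $\epsilon/(2D)$, and

$$
R(\alpha)\ge\frac{(1+\epsilon/2)\,r}{1+\epsilon/8}\ge(1+\epsilon/4)\,r .
$$

The values of $F^B(\rho)$ in the two cases therefore differ by at least $\epsilon^3/256=4\eta$.

Finally, $\operatorname{Tr}\rho^-\le3Ds\le\eta$. By (2), a safe estimator satisfying (3) returns $\hat g(1)\in[F^B(\rho),F^B(\rho)+2\eta]$ with probability at least $0.9$. It thus solves the rank-testing problem, and must use $\Omega(D^{2-\gamma})=\Omega(s^{-2+\gamma})$ samples. ∎
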